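\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\labelindent\relax
\usepackage{amsmath, amssymb, mathtools, enumitem}
\usepackage{algorithm, algpseudocode}
\setenumerate[1]{label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{envdef}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf
Bandit Learning in Merely Coherent Games with Polylogarithmic Cumulative Residual
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The players of a continuous game often observe nothing but their own realized costs.
Huang and Hu showed that this feedback suffices for the play to converge almost surely to a critical point of any merely coherent game, but gave no rate.
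For the same games and the same feedback, we construct a deterministic algorithm whose play converges to a critical point and whose residuals, summed over all of the first $T$ rounds, are $O(\log^{N+1}T)$, where $N$ is the number of players.
The average residual is thus $\tilde O(1/T)$, whereas the standard guarantee for extra-gradient methods in this class is $O(1/\sqrt T)$ even with exact gradients.
The players run cutting-plane methods on nested time scales and exchange no messages.
If the common timetable is randomized, the expected residual in every round $t$ is $\tilde O(1/t)$.
Finally, we prove that no larger exponent is attainable in all dimensions.
\end{abstract}

\section{INTRODUCTION}

When several self-interested agents share a network or a market, the cost of each depends on the decisions of all.
An agent may have no model of this dependence and no view of what the others do.
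It must then learn from bandit feedback, that is, from the cost it incurs in each round.
Every query is an action that is really taken, so a learning rule should be judged on the whole sequence of play, exploration included.

Two questions arise: does this sequence converge to an equilibrium, and how much disequilibrium accumulates along the way?
For merely coherent games, which include all monotone and pseudo-monotone games, Huang and Hu \cite[Thm.~2]{huang2023bandit} answered the first.
This paper gives a nearly optimal answer to the second, as a function of the horizon, while retaining convergence.

\textit{Related Work: }
Bravo et al.\ \cite{bravo2018} proved that bandit mirror descent converges a.s.\ in strictly monotone games.
Faster rates under strong monotonicity or strong pseudo-monotonicity were obtained in \cite{ba2021,huang2023zeroth}.
For merely monotone games, Tatarenko and Kamgarpour \cite{tatarenko2020} established convergence by Tikhonov regularization, and Dong et al.\ \cite{dong2024} reported a last-iterate rate of order $T^{-1/4}$.
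Maiti et al.\ \cite{maiti2026} obtained the rate $\tilde O(T^{-1/4})$ in bilinear games.
The lower bounds of Fiegel et al.\ \cite{fiegel2025} concern sampled, hence noisy, payoffs and do not apply to the exact costs considered here.

For merely coherent games, the algorithm of \cite{huang2023bandit} runs optimistic mirror descent with about $T_k$ queries in iteration $k$, where $\sum_k1/T_k<\infty$.
Its analysis bounds the sum of squared residuals over the iterations.
Since $K$ iterations take $\Omega(K^2)$ rounds, that bound certifies a residual of order $T^{-1/4}$ at best.
With gradient feedback, extra-gradient and optimistic methods converge in such games \cite{mertikopoulos2019,hsieh2022}, and the standard residual guarantee is $O(T^{-1/2})$ \cite{dang2015}.
The accelerated rate $O(1/T)$ of Cai and Zheng \cite{cai2023} uses both gradients and monotonicity.

In the literature on variational inequalities, the closest result is that of Anagnostides et al.\ \cite{anagnostides2025}.
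They combine the ellipsoid method with an extra-gradient step to solve problems with a Minty point in time polynomial in the dimension and $\log(1/\epsilon)$.
We borrow their idea of cutting at an extrapolated point.
Their method is centralized: every cut needs the gradients of all players, because one player's block of a valid cut need not be valid.
It also stops at an approximate solution, and so does not address convergence of the queries.
That cutting planes produce distributions with very small regret is known from \cite{papadimitriou2008,nemirovski2010,zhang2025}.

\textit{Contributions: }
We give a payoff-based algorithm whose cumulative residual is $O(\log^{N+1}T)$ in every game with a Minty point, and whose play converges to a single critical point if the game is merely coherent (Theorem~\ref{thm:main}).
To our knowledge, no subpolynomial bound was known for uncoupled learning in this class, even with gradient feedback.
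There are two new ingredients.
The first is a nesting of single-player cutting-plane methods, in which weights fixed in advance take the place of communication.
The second is a local test that shrinks the explored region although no player knows the distance to the limit.
Theorem~\ref{thm:lower} shows that the form of our guarantee is essentially the best possible.

Our bound is polynomial in the dimension for fixed $N$, but exponential in $N$.
As in \cite{huang2023bandit}, the players observe exact costs, share a clock and know a Lipschitz constant.
We also require them to know their own indices, the dimensions of the action sets, and a bound on the diameter.
We count rounds of play, not arithmetic operations.

\textit{Basic Notations: }
Norms are Euclidean, $\B(p,r)$ is a closed ball, and $\Pi_{\K}$ is the projection onto $\K$.
A superscript $i$ marks the block of player $i$.
The symbols $C,C_1,C_2$ denote absolute constants.
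In statements of rates, $O(\cdot)$ treats the dimensions as fixed, and $\tilde O(\cdot)$ also hides powers of the logarithm.

\section{SETUP AND PRELIMINARIES}

\subsection{Game Formulation}

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\X^i\subseteq\R^{n^i}$ and has cost $J^i(x^i;x^{-i})$.
Let $\X\coloneqq\prod_i\X^i$ and $n\coloneqq\sum_in^i$.
The pseudo-gradient $F$ has blocks $F^i\coloneqq\nabla_{x^i}J^i$.
In round $t$ a profile $\hat X_t\in\X$ is played, and player $i$ observes only the number $J^i(\hat X_t)$.

\begin{assumption}\label{asp:basic}
Each $\X^i$ is compact and convex with non-empty interior, each $J^i$ is continuously differentiable on $\X$, and $F$ is $L$-Lipschitz on $\X$.
\end{assumption}

These are the regularity conditions used in \cite{huang2023bandit}.
After a common rescaling of the actions, we may and do assume that $\X$ has diameter at most $1$.

\begin{envdef}\label{def:cp}
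A profile $x_*\in\X$ is a \emph{critical point} (CP) if $\ip{F(x_*)}{x-x_*}\ge0$ for all $x\in\X$.
A profile $z\in\X$ is a \emph{Minty point} if $\ip{F(x)}{x-z}\ge0$ for all $x\in\X$.
The game is \emph{merely coherent} if every CP is a Minty point.
\end{envdef}

Fix $\tau\coloneqq1/(2L)$.
We measure disequilibrium by the residual
\begin{align}
R(x)\coloneqq\norm{x-\Pi_\X(x-\tau F(x))}\in[0,1].
\end{align}
It is continuous and vanishes exactly at the CPs.
A CP exists by Brouwer's theorem, so every merely coherent game satisfies the following weaker condition.

\begin{assumption}\label{asp:minty}
The game has a Minty point.
\end{assumption}

The residual also controls the usual gap function.
For $y=\Pi_\X(x-\tau F(x))$ and $v\in\X$, the projection inequality gives $\tau\ip{F(x)}{y-v}\le\ip{x-y}{y-v}\le R(x)$.
Hence
\begin{align}\label{eq:gap}
\max_{v\in\X}\ip{F(x)}{x-v}\le(\norm{F(x)}+2L)R(x).
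\end{align}

\subsection{Cutting Planes with Prescribed Weights}

Consider one decision maker who queries an arbitrary bounded vector field on a convex body in $\R^d$.
A cutting-plane method finds a distribution on its queries with very small regret \cite{nemirovski2010}.
In a game, the other players would not know the weights of this distribution.
Conveying them to accuracy $\delta$ through frequencies of play would take about $1/\delta$ rounds.

We instead fix the weights beforehand and choose the points to fit them.
For this we use Sorin's observation that a convex combination of finitely many points is a discounted average of a sequence of those points \cite{sorin1986}.
For $\delta\in(0,1]$, put
\begin{align*}
Q\coloneqq\lceil3d\ln(8/\delta)\rceil+1,\qquad q\coloneqq1-1/(d+2),
\end{align*}
and define a probability vector $w\in\R^{2Q}$ by
\begin{align}\label{eq:weights}
w_s\coloneqq
\begin{cases}
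0,&1\le s\le Q,\\
(1-q)q^{s-Q-1},&Q<s<2Q,\\
q^{Q-1},&s=2Q.
\end{cases}
\end{align}
It depends only on $d$ and $\delta$, and $w_{Q+1}=1/(d+2)$.

\begin{lemma}\label{le:single}
Let $\K\subseteq\R^d$ be compact and convex, with non-empty interior and diameter at most $1$.
There is a deterministic rule that selects $u_1,\dots,u_{2Q}\in\K$, each as a function of the answers to the previous queries, with the following property.
If the answers are $g(u_s)$ for some map $g:\K\to\B(0,4)$, then
\begin{align*}
\sum_{s=1}^{2Q}w_s\ip{g(u_s)}{u_s-v}\le2\delta\quad\text{for all }v\in\K.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:single}.
\end{proof}

The map $g$ need not be continuous.
It must only return the same answer when a query is repeated.

\section{EXTRAPOLATED PSEUDO-GRADIENT ESTIMATION}

Each player fixes a ball $\B(p^i,r^i)\subseteq\X^i$ and uses it to keep its queries feasible, as in \cite{bravo2018,huang2023bandit}.
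Given $x\in\X$ and $\delta\in(0,1]$, let $\lambda\coloneqq\delta/\sqrt n$ and $\bar x\coloneqq(1-\lambda)x+\lambda p$.
The players first play $\bar x$.
Then, for $l=1,\dots,n$, the owner $i$ of coordinate $l$ deviates alone and computes
\begin{align}\label{eq:fd}
[G_\delta(x)]_l\coloneqq\frac{J^i(\bar x+\lambda r^ie_l)-J^i(\bar x)}{\lambda r^i},
\end{align}
where $e_l$ is the $l$-th unit vector.
A \emph{probe at $x$} consists of this estimate at $x$, followed by the same estimate at $y\coloneqq\Pi_\X(x-\tau G_\delta(x))$.
It takes $2n+2$ rounds, and its result is
\begin{align}\label{eq:phi}
\Phi_\delta(x)\coloneqq x-y-\tau\big(G_\delta(x)-G_\delta(y)\big).
\end{align}
This is a zeroth-order version of the search direction of Solodov and Tseng \cite{solodov1996}.
Player $i$ can carry out its part of a probe, and compute $\Phi^i_\delta(x)$, from $x^i$ and its own costs.
Note that $\Phi_\delta$ is a deterministic function of $x$.

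\begin{lemma}\label{le:probe}
Under Assumption~\ref{asp:basic}, all profiles played in a probe at $x$ lie in $\X\cap\B(x,R(x)+2\delta)$, and
\begin{align}\label{eq:phi-norm}
\norm{\Phi_\delta(x)}\le\tfrac32R(x)+2\delta\le4.
\end{align}
Moreover, every Minty point $z$ satisfies
\begin{align}\label{eq:phi-minty}
\ip{\Phi_\delta(x)}{x-z}\ge\tfrac12R(x)^2-2\delta.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:probe}.
\end{proof}

Small steps along $-\Phi_\delta$ yield a convergent sequence of base states.
They will serve only as centers of exploration, so their speed of convergence is irrelevant.

\begin{lemma}\label{le:base}
Let Assumption~\ref{asp:basic} hold and let the game be merely coherent.
If $\delta_k\in(0,1]$ and $\sum_k\delta_k<\infty$, then from any $X_0\in\X$ the sequence
\begin{align}\label{eq:base}
X_k=\Pi_\X\big(X_{k-1}-\tfrac18\Phi_{\delta_k}(X_{k-1})\big)
\end{align}
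converges to a CP.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:base}.
\end{proof}

\section{A NESTED CUTTING-PLANE LEARNING ALGORITHM AND CONVERGENCE ANALYSIS}

The main subroutine is a \emph{sweep}.
Its input is an accuracy $\delta\in(0,1]$ and, for each player, a private compact convex set $\K^i\subseteq\X^i$ with non-empty interior.
Let $Q_i$ and $w^i$ be as in \eqref{eq:weights} with $d=n^i$.
The players go through the indices
\begin{align*}
s=(s_1,\dots,s_N)\in\textstyle\prod_i\{1,\dots,2Q_i\}
\end{align*}
in lexicographic order, and at each index they probe one profile $x_s$.
An \emph{$i$-block} is a maximal run of indices on which $s_1,\dots,s_i$ are constant.
The whole sweep is the only $0$-block.
Player $i$ acts as follows.
\begin{enumerate}
\item At the start of each $(i-1)$-block, it starts a fresh copy of the rule of Lemma~\ref{le:single} on $\K^i$.
\item Throughout each $i$-block, it takes $x^i_s$ to be the current query of that copy.
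\item At the end of the $i$-block, it answers the query with
\begin{align}\label{eq:answer}
\sum_{s_{i+1},\dots,s_N}\Big(\prod_{j>i}w^j_{s_j}\Big)\Phi^i_\delta(x_s).
\end{align}
\end{enumerate}
For $i=N$ the answer is simply $\Phi^N_\delta(x_s)$.
The weights are public, so \eqref{eq:answer} requires no knowledge of what the others played.

Put $w_s\coloneqq\prod_jw^j_{s_j}$.
At the end of the sweep, player $i$ knows its weighted regret, which is the affine function
\begin{align}\label{eq:regret}
\ell^i(v)\coloneqq\sum_sw_s\ip{\Phi^i_\delta(x_s)}{x^i_s-v},\quad v\in\X^i.
\end{align}
The \emph{output} $x_\circ$ of the sweep is the profile probed at the index $(Q_1+1,\dots,Q_N+1)$.
Each player knows its own block of $x_\circ$.
This index has weight $1/P$, where $P\coloneqq\prod_i(n^i+2)$.

\begin{theorem}\label{thm:sweep}
Under Assumption~\ref{asp:basic}, a sweep lasts
\begin{align}\label{eq:length}
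(2n+2)\prod_i2Q_i\le(2n+2)\Big(\frac{8n}{N}\ln\frac8\delta\Big)^N
\end{align}
rounds and achieves $\ell^i\le2\delta$ on $\K^i$ for every $i$.
Furthermore, every Minty point $z$ satisfies
\begin{align}\label{eq:collapse}
\sum_i\ell^i(z^i)\ge\frac{R(x_\circ)^2}{2P}-2\delta.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:sweep}.
\end{proof}

In particular, one sweep with $\K^i=\X^i$ and $\delta=\epsilon^2/(4(N+1)P)$ brings the players to a profile with $R\le\epsilon$ in $O(\log^N(1/\epsilon))$ rounds.

Repeating such sweeps would prevent the play from converging, since each one starts afresh on all of $\X$.
We therefore restrict player $i$ to a ball around its base state.
It enlarges the ball only when its regret over the whole of $\X^i$ exceeds a threshold.
Both the permitted radius and the threshold rise on a common schedule.
For epoch $k\ge1$, set
\begin{align}\label{eq:param}
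\begin{split}
&H_k\coloneqq2^{2^k},\qquad M_k\coloneqq2^{k+1}(N+1),\\
&\delta_k\coloneqq\big(4(N+1)PM_k^kH_k^4\big)^{-1}.
\end{split}
\end{align}
The players also agree beforehand on a \emph{timetable} of integers $W_k\in\{H_k+1,\dots,2H_k\}$, for instance $W_k=2H_k$.
Algorithm~\ref{alg:main} gives the complete procedure.

\begin{algorithm}
\caption{Bandit Learning of CPs by Localized Sweeps (Player $i$)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} any $X^i_0\in\X^i$
\For{epoch $k=1,2,\dots$}
  \State Probe at $X_{k-1}$ and compute $X^i_k$ by \eqref{eq:base}
  \State $\rho^i\gets2^{-k}$
  \For{level $m=0,\dots,k$}
    \For{$N+1$ repetitions}
      \State $\K^i\gets\X^i\cap\B(X^i_k,\rho^i)$
      \State Take part in a sweep with accuracy $\delta_k$
      \If{$\max_{\X^i}\ell^i>2\delta_kM_k^m$}
        \State $\rho^i\gets2^{m-k}$
      \EndIf
    \EndFor
  \EndFor
  \State $Y^i_k\gets$ own block of the output of the last sweep
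  \State Play $Y^i_k$ for $W_k$ rounds
\EndFor
\end{algorithmic}
\end{algorithm}

The next lemma shows that an epoch is accurate wherever the base state lies, and that it is local when the base state is near a Minty point.

\begin{lemma}\label{le:local}
Let Assumption~\ref{asp:basic} hold and let $z$ be any Minty point.
Then $R(Y_k)\le H_k^{-2}$, and every radius $\rho^i$ used in epoch $k$ is at most $\max\{2^{-k},4\norm{X_k-z}\}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:local}.
\end{proof}

We can now state the main result.
The sequence $(\hat X_t)$ comprises every round, including those spent on probes.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{asp:basic} and~\ref{asp:minty} hold and that all players follow Algorithm~\ref{alg:main}.
For a suitable absolute constant $C$ and $T\ge3$, let
\begin{align*}
\Lambda(T)\coloneqq n(\ln\ln T)^2\big(Cn\ln(nT)\big)^N.
\end{align*}
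\begin{enumerate}
\item For every timetable and every $T\ge3$,
\begin{align*}
\sum_{t=1}^TR(\hat X_t)\le1+\Lambda(T).
\end{align*}
At most $\Lambda(T)$ of the first $T$ rounds belong to probes.
Every other round $t\ge3$ with $t\ge2\Lambda(t)$ satisfies $R(\hat X_t)\le64/t^2$.
\item If the game is merely coherent, then for every timetable the entire sequence $(\hat X_t)$ converges to a CP.
\item If the common integers $W_k$ are drawn independently and uniformly from their ranges, then for every $t\ge3$,
\begin{align*}
\E[R(\hat X_t)]\le8\big(1+\Lambda(t)\big)/t.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
\end{proof}

Part (ii) gives the convergence of play established in \cite[Thm.~2]{huang2023bandit}, surely rather than almost surely.
Parts (i) and (iii) add rates, and need only one Minty point.
If each $J^i$ is convex in $x^i$, the left side of \eqref{eq:gap} bounds the sum of the players' gains from deviating.
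In that case (i) shows that each player's regret against round-by-round best responses is $O(\log^{N+1}T)$.

\section{TIGHTNESS AND EXAMPLES}

\subsection{Limits on Round-by-Round Guarantees}

Theorem~\ref{thm:main} permits a sparse set of rounds in which the residual may decay slowly.
We show that such rounds are unavoidable.
A \emph{payoff-based rule} specifies each action of a player as a measurable function of its own past costs and of a random seed, which may be shared.

\begin{theorem}\label{thm:lower}
Let $N=2$ and $L=1$, let $\X^1=[0,\frac12]$, and let $\X^2\subseteq\R^d$ be a cube of diameter $\frac12$.
There is $c_d>0$ with the following property.
Consider any payoff-based rule for which $\liminf_tR(\hat X_t)=0$ a.s.\ in every merely coherent game on these sets that satisfies Assumption~\ref{asp:basic}.
Then for every $T\ge1$ there is such a game in which
\begin{align*}
\Pr\Big(\sup_{t>T}R(\hat X_t)\ge c_dT^{-1/d}\Big)\ge\frac25.
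\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

Thus a non-increasing bound that holds a.s.\ in every round and every game cannot decay faster than $t^{-1/d}$.
Suppose next that $\E[R(\hat X_t)]=O(t^{-\alpha})$ uniformly over these games, with $\alpha>1$.
The residuals are then a.s.\ summable, so Theorem~\ref{thm:lower} applies and gives
\begin{align*}
\tfrac25c_dT^{-1/d}\le\textstyle\sum_{t>T}\E[R(\hat X_t)]=O(T^{1-\alpha}).
\end{align*}
Hence $\alpha\le1+1/d$.
The exponent $1$ in Theorem~\ref{thm:main}(iii) is therefore the largest one valid in all dimensions.

\subsection{Affine Games on Polytopes}

Let $F$ be affine and let $\X$ be a polytope.
By Robinson's error bound \cite{robinson1981}, the distance from $x$ to the set of CPs is at most a constant times $R(x)$ whenever $R(x)$ is small enough.
As $\X$ is bounded, this holds on all of $\X$ with a larger constant.
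The Rock-Paper-Scissors and least square estimation games of \cite{huang2023bandit} are monotone two-player games of this type, each with a unique CP $x_*$.
In both, Theorem~\ref{thm:main} yields $\sum_{t\le T}\norm{\hat X_t-x_*}=O(\log^3T)$, with a constant depending on the game.

\section{CONCLUSION}

In merely coherent games with exact bandit feedback, the play can converge to a critical point while accumulating only a polylogarithmic residual.
Our results are theoretical and leave two questions open.
One is whether the dependence on $N$ can be made polynomial; our bound improves on the extra-gradient rate only for horizons that are long relative to this dependence.
The other concerns noise.
A sweep relies on a repeated query producing the same reaction from the faster players, and this fails when the costs are perturbed.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

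\subsection{Proof of Lemma~\ref{le:single}}\label{pf:single}

We use Gr\"unbaum's inequality \cite{grunbaum1960}: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

Write $f_a(v)\coloneqq\ip{g(u_a)}{u_a-v}$, so that $|f_a|\le4$ on $\K$.
Start from $\K_1=\K$.
For $a=1,\dots,Q$, let $u_a$ be the centroid of $\K_a$ and put $\K_{a+1}\coloneqq\{v\in\K_a:f_a(v)\ge0\}$.
Each $\K_a$ has non-empty interior, because centroids are interior points.
We claim that some probability vector $\mu\in\R^Q$ satisfies
\begin{align}\label{eq:cert}
\textstyle\sum_a\mu_af_a(v)\le\delta\quad\text{for all }v\in\K.
\end{align}
If $g(u_a)=0$ for some $a$, take the point mass at $a$.
Otherwise, since $1-1/e<e^{-1/3}$,
\begin{align*}
\vol\K_{Q+1}\le e^{-Q/3}\vol\K<(\delta/4)^d\vol\K.
\end{align*}
If some $v\in\K$ had $\min_af_a(v)\ge\delta$, then $\K_{Q+1}$ would contain $v+\frac\delta4(\K-v)$, contradicting this volume bound.
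Thus $\max_v\min_af_a(v)<\delta$, and the minimax theorem gives \eqref{eq:cert}.

Apply Carath\'eodory's theorem to the vectors $(g(u_a),\ip{g(u_a)}{u_a})\in\R^{d+1}$.
It shows that $\mu$ can be taken to have at most $d+2$ non-zero entries.
The rule selects such a $\mu$ from the first $Q$ answers.
Here and below, ties are broken in a fixed way.

The remaining queries repeat earlier ones.
Initialize $\nu=\mu$.
For $s=Q+1,\dots,2Q-1$, choose an index $a$ maximizing $\nu_a$, set $u_s=u_a$, and subtract $w_s$ from $\nu_a$.
Before step $s$, the vector $\nu$ has total mass $q^{s-Q-1}$ on at most $d+2$ entries.
Its largest entry is therefore at least $w_s$, and $\nu$ stays non-negative.
Its final mass is $q^{Q-1}=w_{2Q}$.
Since $d+2\le3d$, we have $w_{2Q}\le e^{-(Q-1)/(3d)}\le\delta/8$.
Set $u_{2Q}=u_1$.
Repeated queries receive the same answers, so for $v\in\K$,
\begin{align*}
\sum_sw_s\ip{g(u_s)}{u_s-v}
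&=\sum_a(\mu_a-\nu_a)f_a(v)+w_{2Q}f_1(v)\\
&\le\delta+8w_{2Q}\le2\delta.
\end{align*}

\subsection{Proof of Lemma~\ref{le:probe}}\label{pf:probe}

Every point of the segment from $\bar x$ to $\bar x+\lambda r^ie_l$ has the form $(1-\lambda)x+\lambda v$ with $v\in\X$.
It therefore lies in $\X$, within distance $\lambda\le\delta$ of $x$.
By the mean value theorem, \eqref{eq:fd} equals the $l$-th entry of $F$ at such a point.
Each entry thus has error at most $L\lambda$, and
\begin{align}\label{eq:fd-error}
\tau\norm{G_\delta(x)-F(x)}\le\delta/2\quad\text{for all }x\in\X.
\end{align}
Let $y_0\coloneqq\Pi_\X(x-\tau F(x))$ and $\Phi_0\coloneqq x-y_0-\tau(F(x)-F(y_0))$.
Then $\norm{y-y_0}\le\delta/2$, so $\norm{y-x}\le R(x)+\delta/2$.
This proves the first assertion.
Using \eqref{eq:fd-error} at $x$ and at $y$, together with $\tau L=\frac12$, we get
\begin{align*}
\norm{\Phi_\delta(x)-\Phi_0}\le\tfrac32\norm{y-y_0}+\delta\le2\delta.
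\end{align*}
Since $\norm{\Phi_0}\le\frac32R(x)$, inequality \eqref{eq:phi-norm} follows.

The projection inequality gives $\ip{x-\tau F(x)-y_0}{y_0-z}\ge0$, and the Minty property gives $\tau\ip{F(y_0)}{y_0-z}\ge0$.
Their sum is $\ip{\Phi_0}{y_0-z}\ge0$.
Also $\ip{\Phi_0}{x-y_0}\ge(1-\tau L)R(x)^2$.
Hence $\ip{\Phi_0}{x-z}\ge\frac12R(x)^2$, and \eqref{eq:phi-minty} follows because $\norm{x-z}\le1$.

\subsection{Proof of Lemma~\ref{le:base}}\label{pf:base}

Let $z$ be a Minty point and write $R=R(X_{k-1})$.
By Lemma~\ref{le:probe} and non-expansiveness of the projection,
\begin{align*}
&\norm{X_k-z}^2-\norm{X_{k-1}-z}^2\\
&\quad\le-\tfrac14\big(\tfrac12R^2-2\delta_k\big)+\tfrac1{64}\big(\tfrac92R^2+8\delta_k^2\big)
\le-\tfrac1{20}R^2+\delta_k.
\end{align*}
Consequently $R(X_k)\to0$, and $\norm{X_k-z}$ has a limit for every Minty point $z$.
Let $x_*$ be a cluster point of $(X_k)$.
It is a CP, and hence a Minty point by mere coherence.
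So $\norm{X_k-x_*}$ has a limit, which must be $0$.

\subsection{Proof of Theorem~\ref{thm:sweep}}\label{pf:sweep}

We have $2Q_i\le8n^i\ln(8/\delta)$ and $\prod_in^i\le(n/N)^N$.
This gives \eqref{eq:length}.

Fix $i$ and consider an $i$-block.
The components $x^1,\dots,x^i$ of the probed profile are constant on it.
Every player $j>i$ restarts its rule at the first index of the block.
Its choices in the block thus depend only on the position within the block and on the values of $\Phi^j_\delta$ obtained earlier in the block.
Since $\Phi_\delta$ is deterministic, induction on the position shows that the whole sequence of profiles probed in the block is a function of $(x^1,\dots,x^i)$.
This function is the same for all $i$-blocks.

Now fix an $(i-1)$-block, on which $x^1,\dots,x^{i-1}$ are constant.
By the previous paragraph, the answers \eqref{eq:answer} given in it are the values, at the queries of player $i$, of a single map $g:\K^i\to\R^{n^i}$.
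Each value of $g$ is a convex combination of values of $\Phi^i_\delta$, so its norm is at most $4$.
Lemma~\ref{le:single} applies.
As $x^i_s$ does not depend on $s_{i+1},\dots,s_N$, it gives
\begin{align*}
\sum_{s_i,\dots,s_N}\Big(\prod_{j\ge i}w^j_{s_j}\Big)\ip{\Phi^i_\delta(x_s)}{x^i_s-v}\le2\delta,\quad v\in\K^i.
\end{align*}
Averaging over $s_1,\dots,s_{i-1}$ with the weights $\prod_{j<i}w^j_{s_j}$ yields $\ell^i\le2\delta$ on $\K^i$.

Finally, all players use the same weights $w_s$, so \eqref{eq:phi-minty} gives
\begin{align*}
\sum_i\ell^i(z^i)&=\sum_sw_s\ip{\Phi_\delta(x_s)}{x_s-z}\\
&\ge\tfrac12\sum_sw_sR(x_s)^2-2\delta.
\end{align*}
Keeping only the term of the output, whose weight is $1/P$, proves \eqref{eq:collapse}.

\subsection{Proof of Lemma~\ref{le:local}}\label{pf:local}

Fix $k$, and write $\rho_m\coloneqq2^{m-k}$ and $\theta_m\coloneqq2\delta_kM_k^m\ge2\delta_k$.
Within the epoch, a sweep is determined by the radii $(\rho^1,\dots,\rho^N)$.
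Up to the end of level $m$, all radii are at most $\rho_m$.

Each player changes its radius at most once per level.
So one of the $N+1$ sweeps of level $m$ is followed by no change, and the remaining sweeps of the level repeat it.
In the last sweep of level $m$, every player $i$ therefore satisfies
\begin{align}\label{eq:alt}
\rho^i=\rho_m\quad\text{or}\quad\max_{\X^i}\ell^i\le\theta_m.
\end{align}
Suppose that $\rho_m\ge\norm{X_k-z}$.
In the first case of \eqref{eq:alt} we have $z^i\in\K^i$, so Theorem~\ref{thm:sweep} gives $\ell^i(z^i)\le2\delta_k$.
Thus, in either case,
\begin{align}\label{eq:upper}
\ell^i(z^i)\le\theta_m\quad\text{for all }i.
\end{align}

\emph{Accuracy.}
Since $\rho_k=1$, inequality \eqref{eq:upper} holds for $m=k$.
By \eqref{eq:collapse} and \eqref{eq:param},
\begin{align*}
R(Y_k)^2\le2P(N\theta_k+2\delta_k)\le2P(N+1)\theta_k=H_k^{-4}.
\end{align*}

\emph{Locality.}
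If $\norm{X_k-z}>\frac12$, the claim holds because all radii are at most $1$.
Otherwise, let $m$ be the first level with $\rho_m\ge2\norm{X_k-z}$.
Then $\rho_m\le\max\{2^{-k},4\norm{X_k-z}\}$, so it suffices to show that no radius changes after level $m$.

Consider the last sweep of that level.
By \eqref{eq:collapse} and \eqref{eq:upper}, for every $i$,
\begin{align*}
\ell^i(z^i)\ge-2\delta_k-(N-1)\theta_m\ge-N\theta_m.
\end{align*}
Let $i$ be a player with $\rho^i=\rho_m$, let $v\in\X^i$, and put $\alpha\coloneqq\rho_m/2\ge2^{-k-1}$.
The point $(1-\alpha)z^i+\alpha v$ lies in $\X^i$, within distance $\rho_m/2+\alpha=\rho_m$ of $X^i_k$.
It thus belongs to $\K^i$.
Since $\ell^i$ is affine and at most $2\delta_k$ on $\K^i$,
\begin{align*}
\alpha\ell^i(v)\le2\delta_k-(1-\alpha)\ell^i(z^i)\le(N+1)\theta_m.
\end{align*}
Hence $\max_{\X^i}\ell^i\le M_k\theta_m=\theta_{m+1}$.
By \eqref{eq:alt}, the other players satisfy this bound too.
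The next sweep has the same radii and hence the same functions $\ell^i$, and its threshold is $\theta_{m+1}$.
It therefore triggers no change.
The thresholds never decrease, so by induction no later sweep of the epoch triggers a change.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Epoch $k$ begins with one probe and $(k+1)(N+1)$ sweeps.
Let $E_k$ be the number of these probing rounds; it depends only on $k$ and the dimensions.
By \eqref{eq:param},
\begin{align*}
\ln(8/\delta_k)&=\ln\big(32(N+1)P\big)+k\ln M_k+4\ln H_k\\
&\le C_1N\ln(nH_k).
\end{align*}
Here we used $P\le(3n)^N$, $k\ln M_k\le k(k+1)+kN$, and $\ln H_k=2^k\ln2$.
Then \eqref{eq:length} and $N+1\le2^N$ give $E_k\le nk(C_2n\ln(nH_k))^N$.
If $H_k\le T^2$, then $k\le1+\log_2\log_2T$.
So, for a suitable $C$ and all $T\ge3$,
\begin{align}\label{eq:count}
\textstyle\sum_{k:\,H_k\le T^2}E_k\le\Lambda(T).
\end{align}
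Every epoch that can have begun by round $T$ occurs in this sum.
Indeed, $H_1=4\le T^2$, and an epoch $k\ge2$ begins after round $H_{k-1}=\sqrt{H_k}$.
We also note that $\sum_{j\le k}W_j\le4H_k$.

\emph{Part (i).}
By \eqref{eq:count}, at most $\Lambda(T)$ of the first $T$ rounds are probing rounds, and each has $R\le1$.
By Lemma~\ref{le:local}, all other rounds together contribute at most $\sum_k2H_k\cdot H_k^{-2}<1$.
If $t\ge3$ is a non-probing round of epoch $k$, then $t\le\Lambda(t)+4H_k$.
When $t\ge2\Lambda(t)$, this gives $H_k\ge t/8$, and therefore
\begin{align}\label{eq:hold}
R(\hat X_t)\le H_k^{-2}\le\min\{64/t^2,\,8/t\}.
\end{align}

\emph{Part (ii).}
Since $\sum_k\delta_k<\infty$, Lemma~\ref{le:base} shows that $X_k$ converges to a CP $x_*$, which is a Minty point.
Apply Lemma~\ref{le:local} with $z=x_*$.
All profiles probed in the sweeps of epoch $k$, including $Y_k$, are within distance
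\begin{align*}
\sqrt N\max\{2^{-k},4\norm{X_k-x_*}\}
\end{align*}
of $X_k$.
The only other profile probed in the epoch is $X_{k-1}$.
Hence the probed profiles converge to $x_*$.
By Lemma~\ref{le:probe}, the profiles played in a probe at $x$ are within $R(x)+2\delta_k$ of $x$.
As $R$ is continuous and $R(x_*)=0$, we conclude that $\hat X_t\to x_*$.

\emph{Part (iii).}
If $t<2\Lambda(t)$, the bound follows from $R\le1$.
Let $t\ge2\Lambda(t)$.
Then $t>E_1$, so $t$ is not a probing round of epoch $1$.
It can be a probing round of an epoch $k\ge2$ only if $H_k\le t^2$ and $t\le\Lambda(t)+4H_{k-1}$.
The latter condition forces $H_{k-1}\ge t/8$.

For such a $k$, condition on all $W_j$ with $j\ne k-1$.
The probing rounds of epoch $k$ form an interval of $E_k$ integers that starts at $W_{k-1}$ plus a constant.
This interval contains $t$ with probability at most $E_k/H_{k-1}\le8E_k/t$.
By \eqref{eq:count}, round $t$ is thus a probing round with probability at most $8\Lambda(t)/t$.
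Otherwise \eqref{eq:hold} applies, and the claim follows.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Write $(v,u)$ for $(x^1,x^2)$.
We hide a well in the cost of player 2.
A slope leads to the well, but it appears only when player 1 is very close to its own optimum.

\emph{Step 1: delaying player 1.}
Player 1 will have a cost $h(v)$, so its action $v_t(h)$ in round $t$ depends only on $h$ and the seed.
We construct a smooth $h$ with $|h''|\le\frac14$, an open interval $U\subseteq(0,\frac12)$, and a point $v_*\in U$ such that
\begin{align}\label{eq:delay}
\begin{split}
&h'(v)(v-v_*)>0\quad\text{for }v\ne v_*,\\
&\Pr\big(v_t(h)\in U\text{ for some }t\le T\big)\le\tfrac1{10}.
\end{split}
\end{align}
The construction is a resisting-oracle argument in the style of \cite{nemirovski1983}.

Say that a smooth function has \emph{floor} $I$, where $I$ is a closed interval or a point, if its derivative is negative to the left of $I$, zero on $I$, and positive to the right.
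Let $V\subseteq(0,\frac12)$ be an open interval containing $I$, and let $I'$ be a closed interval or a point in the interior of $I$.
We can change the floor to $I'$ by an arbitrarily $C^2$-small modification inside $V$.
To do so, subtract a small multiple of a smooth function that vanishes outside $V$ and whose derivative in $V$ is positive to the left of $I'$, zero on $I'$, and negative to the right.

Start with $U_0=(0,\frac12)$ and a function $h_0$ that has $|h_0''|\le\frac18$ and a non-degenerate floor $I_0\subseteq U_0$.
For $t=1,\dots,T$, choose among $10T$ disjoint open subintervals of $I_{t-1}$ an interval $U_t$ with
\begin{align*}
\Pr\big(v_t(h_{t-1})\in U_t\big)\le1/(10T).
\end{align*}
Choose a closed interval $I_t\subseteq U_t$, non-degenerate if $t<T$ and a point $v_*$ if $t=T$.
Obtain $h_t$ with floor $I_t$ by modifying $h_{t-1}$ inside $U_{t-1}$, keeping $|h_t''|<\frac14$.
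Put $h\coloneqq h_T$ and $U\coloneqq U_T$.

With probability at least $9/10$, we have $v_t(h_{t-1})\notin U_t$ for all $t\le T$.
On this event, we claim that the first $t$ actions are the same under $h_{t-1},\dots,h_T$ and lie outside $U_t$.
This is clear for $t=1$.
Suppose it holds for some $t<T$.
The functions $h_t,\dots,h_T$ agree outside $U_t$, so they produce the same first $t$ observations.
They therefore produce the same next action, namely $v_{t+1}(h_t)\notin U_{t+1}$.
As $U_{t+1}\subseteq U_t$, the claim holds for $t+1$.
This proves \eqref{eq:delay}.

\emph{Step 2: two wells with the same rim.}
Let $\psi$ be a smooth radial function on $\R^d$ that equals $\norm\xi^2-1$ for $\norm\xi\le\frac12$, has positive radial derivative for $0<\norm\xi<1$, and vanishes for $\norm\xi\ge1$.
Let $\zeta$ be smooth, equal to $1$ on $\B(0,\frac14)$, and zero outside $\B(0,\frac12)$.
For a small $\beta\in(0,\frac14)$, put $a_\pm\coloneqq\pm\beta e_1$ and
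\begin{align*}
\psi_\pm(\xi)\coloneqq\psi(\xi)-2\ip{a_\pm}{\xi}\zeta(\xi).
\end{align*}
Then
\begin{align}\label{eq:well}
\ip{\nabla\psi_\pm(\xi)}{\xi-a_\pm}>0\quad\text{if }\norm\xi<1,\ \xi\ne a_\pm.
\end{align}
Indeed, the gradient is $2(\xi-a_\pm)$ for $\norm\xi\le\frac14$, it is $2\xi+O(\beta)$ for $\frac14\le\norm\xi\le\frac12$, and it is a positive multiple of $\xi$ for $\frac12\le\norm\xi<1$.
Since $a_+\ne a_-$, compactness gives $\kappa>0$ such that $\max_\pm\norm{\nabla\psi_\pm}\ge\kappa$ on $\B(0,\frac12)$.
Fix $\gamma>0$ with $\gamma\norm{\nabla\psi_\pm}\le1$ and $\gamma\norm{\nabla^2\psi_\pm}\le\frac14$ everywhere.
The constants $\kappa$ and $\gamma$ depend only on $d$.

For the slope we use $\varphi(\xi)\coloneqq\max\{\norm\xi^2-\frac14,0\}^3$.
Its gradient vanishes on $\B(0,\frac12)$, and $\ip{\nabla\varphi(\xi)}{\xi-a_\pm}>0$ elsewhere.

\emph{Step 3: the two games.}
The cube $\X^2$ contains $10T$ disjoint closed balls of radius $r=c_d'T^{-1/d}$, where $c_d'>0$ depends only on $d$.
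Consider the first $T$ actions that player 2 takes when all its observations are zero.
One of the balls, say $\B(b,r)$, is visited by these actions with probability at most $1/10$.
With $\xi\coloneqq(u-b)/r$, define two games by
\begin{align*}
J^1\coloneqq h(v),\qquad J^2_\pm\coloneqq\gamma r^2\psi_\pm(\xi)+\chi(v)\varphi(\xi).
\end{align*}
Here $\chi\ge0$ is smooth, vanishes outside $U$, and has $\chi(v_*)>0$.
We scale $\chi$ down until both pseudo-gradients $F_\pm$ are $1$-Lipschitz on $\X$.

Let $z_\pm\coloneqq(v_*,b+ra_\pm)$.
In $\ip{F_\pm(x)}{x-z_\pm}$, the contributions of $h$, $\psi_\pm$ and $\varphi$ are all non-negative.
The first is positive if $v\ne v_*$.
If $v=v_*$ and $\xi\ne a_\pm$, one of the other two is positive.
So $z_\pm$ is a Minty point and no other profile is a CP.
Both games are therefore merely coherent.

\emph{Step 4: a late round with a large residual.}
Run both games with the same seed, and let $\sigma$ be the first round in which $u\in\B(b,r/2)$.
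The costs agree when $u$ is outside this ball, so the two plays coincide up to and including round $\sigma$.
By hypothesis, the unique CP is a.s.\ a cluster point of the play.
Its second component is interior to $\B(b,r/2)$, so $\sigma<\infty$ a.s.

With probability at least $4/5$, player 1 avoids $U$ in the first $T$ rounds, and the zero-observation actions of player 2 avoid $\B(b,r)$ in those rounds.
On this event, induction on the round shows that player 2 does observe zero throughout the first $T$ rounds.
Hence $\sigma>T$.

For at least one of the two signs, we have $\gamma\kappa r\le\norm{F^2_\pm(\hat X_\sigma)}\le r$.
Since $\tau=\frac12$, the point $\hat X^2_\sigma-\tau F^2_\pm(\hat X_\sigma)$ lies in $\B(b,r)\subseteq\X^2$.
In the corresponding game, therefore, $R(\hat X_\sigma)\ge\gamma\kappa r/2$.
For one fixed sign, this inequality and $\sigma>T$ hold together with probability at least $2/5$.
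The theorem follows with $c_d\coloneqq\gamma\kappa c_d'/2$.

\end{document}
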